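# Margin thresholds for generalization in sparse quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent PAC-Bayesian bounds control the generalization of layered quantum channels through the sparsity and the norms of their Pauli transfer matrices. We ask how far such bounds can be improved when the positions of the nonzero entries are learned. We consider binary classifiers of any depth that act on an encoded $n$-qubit state, with at most $\xi$ nonzero weights per layer and margin $\gamma\le 1/2$. The following statements hold at fixed accuracy, for $n\ge C\log 2\xi$, and up to logarithms of $\xi/\gamma$. The parameter count $n\xi$ is the optimal sample complexity precisely up to the margin $\max\{n^{-1/2},\xi^{-1/4}\}$. For classical inputs the threshold is $\max\{n^{-1/2},\xi^{-1/2}\}$, so quantum inputs can require polynomially more samples than all classical input distributions. For Pauli-invariant input distributions we determine the sample complexity at every margin: it is $\min\{n\xi,(\xi+n\sqrt\xi)/\gamma^2\}$. The separation comes from $\sqrt\xi$ commuting families of $\sqrt\xi$ Pauli strings each, whose sum has norm only $O(\sqrt\xi\log\xi)$. Separately, we show that the existing norm-based bound needs an additional dependence on $n$ when the support is learned, and we find its optimal form for $\gamma\le1/6$ and $n$ at least logarithmic in the complexity term.

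## I. Introduction

Generalization guarantees for quantum machine learning usually count trainable parameters [2], although quantum models are known to fit random labels [3]. Rodriguez-Grasa *et al.* [1] recently proposed a finer approach. They describe each layer by the deviation of its *Pauli transfer matrix* (PTM) from that of the maximally depolarizing channel, and derive PAC-Bayesian bounds in terms of the sparsity and the norms of these deviations. They also give a covering bound in which each of the $\xi$ nonzero entries costs about $n$ bits, the price of naming its position. No lower bounds accompany these results.

It is not obvious that the full price must be paid. The entries of a PTM cannot be chosen independently, because the channel has to be physical. In the classical setting, constraints of this kind are powerful. A Boolean function with $\xi$ Fourier coefficients depends on only $O(\sqrt\xi\log\xi)$ parities [8], and the large Fourier coefficients of a bounded function of small algebra norm span a small space [9, 10]. On the other hand, learning sparse Boolean functions *exactly* from uniform examples still takes $\Theta(n\xi)$ samples [6, 7], and parameter counting is also the standard tool for signs of unbounded sparse polynomials [5]. None of these results says when a margin makes a physical quantum model cheaper to learn.

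In this work we answer that question for binary classifiers without data re-uploading, on $n\ge C\log2\xi$ qubits and up to logarithms. Physicality improves on parameter counting exactly above a threshold margin. For large $n$ the threshold is $\xi^{-1/2}$ for classical inputs and $\xi^{-1/4}$ for quantum inputs. Between these values, pure stabilizer inputs force every nonzero entry to be paid for in full, whereas no distribution of classical inputs does. For Pauli-invariant inputs our upper and lower bounds match at every margin. We also identify the optimal bound in terms of the norm-based complexity of Ref. [1].

The main construction is a sum of randomly rotated commuting Hamiltonians whose norm is within a logarithm of that of a single summand. Such behavior is familiar for freely independent operators [15]. For sums of independent random Pauli strings, norm bounds of free type follow from comparison theorems [12–14]. Their error terms grow with the norm of one summand times a power of the number of qubits, which is too much here. We use a different argument, which repeatedly squares the fraction of outlying eigenvalues.

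## II. Preliminaries

### A. Learning setup

An example is an $n$-qubit state $\rho$ with a label $y\in\{\pm1\}$. As in Ref. [1], the state is a known encoding of a classical input, so the learner has its description. A model $w$ applies channels $\phi_1,\dots,\phi_L$ and measures one output qubit. The difference of the two outcome probabilities is $\operatorname{tr}(O_w\rho)$, where $O_w=\phi_1^*\circ\dots\circ\phi_L^*(Z)$ and $\|O_w\|\le1$. The margin loss is
$$L_\gamma(w)=\Pr[\,y\operatorname{tr}(O_w\rho)\le\gamma\,],$$
and $\hat L_\gamma$ is its average over $N$ independent examples. We use the same notation for any Hermitian operator in place of $O_w$.

A data distribution is *classical* if all its states are diagonal. It is *Pauli-invariant* if $\rho$ and $Q\rho Q$ have the same law for every Pauli string $Q$. Examples of the latter are uniformly random bit strings, Haar-random states, and random basis states of any stabilizer basis. Labels are unrestricted in both cases.

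### B. Representations of quantum channels

In the PTM formalism of Ref. [1], a layer with weight matrix $W$ is
$$\phi(\rho)=\operatorname{tr}(\rho)\frac{\mathbb I}{d_{\rm out}}+\frac1{\sqrt{d_{\rm in}d_{\rm out}}}\sum_{A,B}W(A,B)\operatorname{tr}(\sigma_B\rho)\,\sigma_A .$$
Let $\xi_j$ be the number of nonzero entries of $W_j$, let $\xi_{\max}=\max_j\xi_j$, and set
$$\beta=\sum_{j=1}^L\sqrt{\frac{2}{d^{(j)}_{\rm in}}}\prod_{l>j}\|W_l\|_{1,1},\qquad \kappa(w)=\xi_{\max}\,\beta^2\sum_{j=1}^L\|W_j\|_F^2 .$$
Here $\|\cdot\|_{1,1}$ is the sum of the absolute values of the entries.

**Lemma 1 (Models and observables).** *The Pauli expansion $O_w=\sum_Pc_PP$ has at most $\xi_1+1$ terms, and $\|c\|_1\le1+\sqrt{\kappa(w)}$. Conversely, every Hermitian $O=\sum_Pc_PP$ with $\|O\|\le1$ equals $O_w$ for a one-layer model with $\xi_1=\|c\|_0$ and $\kappa(w)=\|c\|_0\|c\|_2^2$.*

Reference [1] also treats sparse *process matrices*, and finds a favorable regime at sparsity $o(2^n)$. We do not pursue that formalism, for the following reason.

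**Observation 1 (Sparse process matrices have no margin).** *Suppose the process matrix of an $n$-qubit final layer differs from $\mathbb I/4^n$ in at most $\xi$ entries. Then the margin loss equals one for every $\gamma\ge2\xi/4^n$.*

Both statements are proved in Appendix A.

### C. Sample complexity

Fix $n$, $\xi\ge1$ and $0<\gamma\le1/2$. Let $N_{\rm q}$ be the least sample size for which some learner, on every distribution, outputs with probability at least $2/3$ a classifier of error at most
$$\inf_{w:\ \xi_{\max}\le\xi}L_\gamma(w)+\tfrac1{200}.$$
The infimum ranges over all depths, and the classifier may be arbitrary. Define $N_{\rm c}$ in the same way for classical distributions. A superscript "inv" further restricts to Pauli-invariant distributions.

A margin bound for the class yields a learner, by minimizing $\hat L_\gamma$. Lower bounds on these quantities therefore limit every method of proving such a bound, PAC-Bayesian or not.

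The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide only powers of $\log(2\xi/\gamma)$, and $C$ denotes a sufficiently large absolute constant.

## III. Results

We first improve on parameter counting. We then give lower bounds that locate the margin at which an improvement becomes possible. Finally, we turn to bounds in terms of norms.

### A. Generalization bounds from sparsity alone

**Theorem 2 (Generalization with a learned support).** *For any distribution, with probability at least $1-\delta$, all models with $\xi_{\max}\le\xi$, of any depth, satisfy*
$$L_0(w)\le\hat L_\gamma(w)+\tilde O\left(\sqrt{\frac{M+\ln(2/\delta)}{N}}\right),\qquad M=\min\left\{n\xi,\ \frac{\sqrt n\,\xi+n\,\xi^{3/4}}{\gamma}\right\}.$$
*For classical distributions one may take $M=\min\{n\xi,\ \sqrt n\,\xi/\gamma+n(\xi/\gamma)^{2/3}\}$.*

The first entry of each minimum is parameter counting. The second uses the constraint $\|O_w\|\le1$.

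*Proof sketch.* Split $O_w$ into terms that are heavy on the data and a remainder. Boundedness forces many short multiplicative relations among the heavy strings, so most of them can be named with far fewer than $n$ bits (Lemma 7). We take a union bound over the heavy part and control the remainder by its Rademacher complexity. Appendix D has the details.

### B. Lower bounds and margin thresholds

**Theorem 3 (Sample complexity for Pauli-invariant inputs).** *If $n\ge C\log2\xi$, then*
$$N_{\rm q}^{\rm inv}=\tilde\Theta\left(\min\left\{n\xi,\ \frac{\xi}{\gamma^2}+\frac{n\sqrt\xi}{\gamma^2}\right\}\right),\qquad N_{\rm c}^{\rm inv}=\tilde\Theta\left(\min\left\{n\xi,\ \frac{\xi}{\gamma^2}+\frac{n\sqrt\xi}{\gamma}\right\}\right).$$
*The lower bounds hold already for one-layer models and pure stabilizer inputs.*

*Proof sketch.* The average of $q$ random commuting strings has norm at most one and typical expectation value $q^{-1/2}$ in their eigenbasis. It thus tolerates $q\approx\gamma^{-2}$, and learning it takes about $nq$ samples. To obtain a harder problem, we combine many such blocks without increasing the norm.

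Classically, this can be done with an address register, as in the function that shows Ref. [8] to be nearly tight. But $D$ addresses multiply the sparsity by $D^2$ and the difficulty only by $D$. Quantumly, we can first place $q$ blocks in $q$ random stabilizer bases. This multiplies sparsity and difficulty by the *same* factor $q$, and raises the norm only logarithmically (Lemma 6). The full cost $n\xi$ is then reached at $\xi=q^2\approx\gamma^{-4}$. The lower bounds are proved in Appendix C and the upper bounds in Appendix D.

Since $N_{\rm q}\ge N^{\rm inv}_{\rm q}$ and $N_{\rm c}\ge N_{\rm c}^{\rm inv}$, the two theorems combine into a statement about arbitrary distributions.

**Corollary 4 (Margin thresholds).** *Let $n\ge C\log2\xi$, and put*
$$\gamma_{\rm q}=\max\{n^{-1/2},\xi^{-1/4}\},\qquad\gamma_{\rm c}=\max\{n^{-1/2},\xi^{-1/2}\}.$$
*With $r_{\rm q}=\min\{1,\gamma_{\rm q}/\gamma\}$ and $r_{\rm c}=\min\{1,\gamma_{\rm c}/\gamma\}$,*
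$$\tilde\Omega(n\xi\,r_{\rm q}^2)\le N_{\rm q}\le\tilde O(n\xi\,r_{\rm q}),\qquad \tilde\Omega(n\xi\,r_{\rm c}^2)\le N_{\rm c}\le\tilde O(n\xi\,r_{\rm c}^{2/3}).$$

Thus parameter counting is optimal below the respective threshold, and it loses a power of the ratio above it.

**Example.** Take $\xi=n$ and $\gamma=n^{-1/4}$. Quantum inputs require $\tilde\Theta(n^2)$ samples. Every classical distribution can be learned from $\tilde O(n^{11/6})$ samples, and Pauli-invariant classical ones have complexity $\tilde\Theta(n^{7/4})$.

### C. The optimal norm-based bound

Up to a logarithmic term, Theorem 4 of Ref. [1] bounds $L_0-\hat L_\gamma$ by a constant times
$$\sqrt{\kappa(w)\ln\Big(\sum\nolimits_j2^{\xi_j}\Big)\Big/(\gamma^2N)} .$$
It is stated for all $w$. Its Gaussian prior, however, lives on the nonzero entries, and so is independent of the data only if their positions are fixed in advance.

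This restriction is necessary. With high probability, $N=n/2$ random bit strings are linearly independent, so a single parity fits any labels on them. That model has $\xi_1=\kappa=1$ and $\hat L_{1/2}=0$. On random labels it has $L_0=1/2$, whereas the bound tends to zero.

One might hope that an additive cost of order $n$ repairs the bound. In fact the cost is multiplicative.

**Theorem 5 (Optimal norm-based bound).** *Let $\kappa\ge1$.*

*(i) For any distribution, with probability at least $1-\delta$, all models with $\kappa(w)\le\kappa$ satisfy*
$$L_0(w)\le\hat L_\gamma(w)+O\left(\sqrt{\frac{n\kappa/\gamma^2+\ln(2/\delta)}{N}}\right).$$

*(ii) Let $\gamma\le1/6$, $n\ge C\log(\kappa/\gamma^2)$ and $N\le n\kappa/(84\gamma^2)$. Draw $N$ uniformly random bit strings with independent uniform labels. With probability at least $9/10$, some one-layer model with $\kappa(w)\le\kappa$ has $\hat L_\gamma(w)=0$ and $L_0(w)\ge1/2$.*

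So the factor $\ln\sum_j2^{\xi_j}$ can be replaced by $n$, and by no smaller-order function of $n$. Part (i) is a standard $\ell_1$ estimate, and bounds of this type for quantum circuits appear in Ref. [4]. The new part is (ii).

*Proof sketch.* For (ii), we sample parities from a Riesz product tilted towards the training labels. Their average interpolates the labels. A fourth-moment computation shows that it stays bounded on all $2^n$ inputs, so it defines a channel. See Appendix E.

## IV. Discussion

Our results show how much of the cost of a sparse quantum model is real. The norm-based complexity of Ref. [1] gives a valid bound at every depth once it is multiplied by $n$, and complete positivity does not reduce that factor. For sparsity, complete positivity does help, but only above a threshold margin.

For $n\gg\sqrt\xi$, the threshold depends on the data in an intrinsically quantum way. Incompatible bases let one bounded observable contain many classifiers at once, and an input state selects one of them without an address register. This added expressivity has a statistical cost that no distribution of diagonal states can reproduce.

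Some questions remain open. For arbitrary distributions above the threshold, our bounds do not match. At constant margin and $n\ge\xi$, for instance, they place $N_{\rm q}$ between $n\xi^{1/2}$ and $n\xi^{3/4}$. Our upper bounds do not cover data re-uploading or more than two classes, and our learners are not computationally efficient.

## V. Methods

### A. Sums of rotated commuting families

The quantum lower bound rests on the following estimate.

**Lemma 6 (Norm of rotated commuting families).** *For each $a\in[q]$, fix distinct nonzero vectors $v_{a,1},\dots,v_{a,q}\in\mathbb F_2^m$. Let $U_a$ be uniformly random $m$-qubit Clifford unitaries and $\varepsilon_{a,i}$ uniform signs, all independent. With probability at least $1-\delta$,*
$$\Big\|\sum_{a=1}^q\sum_{i=1}^q\varepsilon_{a,i}\,U_aZ^{v_{a,i}}U_a^\dagger\Big\|\le Cq\log(2q/\delta).$$

The estimate does not depend on $m$. It is optimal up to the logarithm, since the normalized Hilbert–Schmidt norm is typically $q$. Cauchy–Schwarz with a bound on $\sum_P\operatorname{tr}(P\rho)^2$, such as the Lovász theta bound of Ref. [16], cannot give less than $q^{3/2}$ when one family consists of $q$ independent strings.

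*Proof sketch.* Suppose a fraction $p$ of the eigenvalues lies above some level. A new random family barely couples the corresponding eigenspace to itself. Apart from a fraction of about $p^2$, eigenvalues well above that level therefore move by only $O(1)$. Raising the level by $O(q)$ thus squares the tail, and after $O(\log q)$ rounds the tail is empty. This bookkeeping follows the layered induction used for balanced allocations [17]. The full proof is in Appendix B.

### B. Compressing the heavy part of an observable

For a distribution $\nu$ of states, write $\mu_P=\mathbb E_\nu\operatorname{tr}(P\rho)^2$.

**Lemma 7 (Few possible heavy supports).** *For $n\ge1$, $s\ge2$ and $\tau,\omega>0$, there is a family $\mathcal S$ of sets of at most $s$ Pauli strings, with*
$$\log|\mathcal S|=O\big((s+n/\tau+\omega^{-2})\log^4s\big),$$
*that has the following property. For every $\nu$ and every Hermitian $O=\sum c_PP$ with at most $s$ terms and $\|O\|\le1$,*
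$$\{P:\ |c_P|\mu_P>\tau\ \text{ and }\ |c_P|\sqrt{\mu_P}>\omega\}\in\mathcal S .$$

*Proof sketch.* The function $Q\mapsto\operatorname{tr}(QOQ\rho)$ is a bounded sparse function on $\mathbb F_2^{2n}$. Sanders [9], using Méla's method [10], bounds the Fourier mass of such a function on linearly independent characters. We extend his bound to characters that merely have no short relations. We then encode the heavy strings through a chain of increasingly independent subsets. Short representations of large spectra go back to Shkredov [11]. The full proof is in Appendix D.

# Supplementary Material

## Appendix A: Technical preliminaries on channel parameterizations

*Proof of Lemma 1.* We have $\phi^*(\mathbb I)=\mathbb I$, and for $A\ne0$,
$$\phi^*(\sigma_A)=\sqrt{d_{\rm out}/d_{\rm in}}\,\sum_BW(A,B)\sigma_B .$$
So each layer multiplies the vector of non-identity coefficients by a submatrix of $\sqrt{d_{\rm out}/d_{\rm in}}\,W$. The final vector is supported on the nonzero columns of $W_1$. Its Euclidean norm is at most $\sqrt{2/2^n}\prod_j\|W_j\|_F\le\beta\|W_1\|_F$. Cauchy–Schwarz and $|c_{\mathbb I}|\le1$ give the first claim.

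For the converse, the map $\rho\mapsto\frac12(\operatorname{tr}(\rho)\mathbb I+\operatorname{tr}(O\rho)Z)$ is a measure-and-prepare channel. Its weights are $W(Z,P)=\sqrt{2^n/2}\,c_P$, and $\beta^2=2/2^n$. ∎

*Proof of Observation 1.* Let $T$ index the rows in which the Hermitian process matrix differs from $\mathbb I/4^n$, so that $|T|\le\xi$. The matrix is block diagonal with respect to $T$ and its complement. Hence the layer is a completely positive map plus $\rho\mapsto4^{-n}\sum_{A\notin T}\sigma_A\rho\sigma_A$. By trace preservation, the first map sends each state to a positive operator of trace $|T|/4^n$.

The depolarizing channel decomposes in the same way, with the same second map. So every output is within $2\xi/4^n$ of $\mathbb I/2^n$ in trace norm, and no two outcome probabilities differ by more than this. ∎

## Appendix B: Sums of rotated commuting families

We prove Lemma 6. Let $\overline{\rm tr}$ be the normalized trace. Put
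$$B_a=\sum_i\varepsilon_{a,i}U_aZ^{v_{a,i}}U_a^\dagger,\qquad H_a=B_1+\dots+B_a,\qquad H_0=0 .$$
Let $t_a(\lambda)$ be the fraction of eigenvalues of $H_a$ that exceed $\lambda$. Note that $\|B_a\|\le q$.

### B.1 Adding one family

Fix $\Lambda>0$. Let $\Pi$ project onto the eigenvalues of $H_{a-1}$ above $\Lambda$, and define
$$Y=\Pi\,(B_a+B_a^2/q-\mathbb I)\,\Pi .$$
For $\psi=\psi_1+\psi_2$ with $\psi_1=\Pi\psi$,
$$2\operatorname{Re}\langle\psi_2|B_a|\psi_1\rangle\le\|B_a\psi_1\|^2/q+q\|\psi_2\|^2,\qquad\langle\psi_2|B_a|\psi_2\rangle\le q\|\psi_2\|^2 .$$
Therefore
$$H_a\le\big[\Pi(H_{a-1}+\mathbb I)\Pi+(\Lambda+2q)(\mathbb I-\Pi)\big]+Y .$$
Let $\lambda\ge\Lambda+2q$. The fraction of eigenvalues of the bracket above $\lambda+1$ is $t_{a-1}(\lambda)$. The fraction of eigenvalues of $Y$ above $1$ is at most $\overline{\rm tr}\,Y^2$. Weyl's inequality gives
$$t_a(\lambda+2)\le t_{a-1}(\lambda)+\overline{\rm tr}\,Y^2 .\tag{B1}$$

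The strings within one family commute, so
$$B_a+B_a^2/q-\mathbb I=\sum_{|A|\in\{1,2\}}y_A\,\varepsilon_A\,P_A .$$
Here $A\subseteq[q]$, and $\varepsilon_A$ and $P_A$ are the products of the corresponding signs and strings. The coefficient $y_A$ is $1$ for singletons and $2/q$ for pairs, so $\sum y_A^2\le q+2$. Averaging $\overline{\rm tr}\,Y^2$ over the signs removes all cross terms.

Each $P_A$ is, up to sign, a uniformly random non-identity Pauli string, independent of $\Pi$. The average of $\overline{\rm tr}(\Pi P\Pi P)$ over *all* strings $P$ is $(\overline{\rm tr}\,\Pi)^2$. The identity string contributes $\overline{\rm tr}\,\Pi$, which is at least this average, so omitting it cannot increase the average. Thus
$$\mathbb E\big[\overline{\rm tr}\,Y^2\,\big|\,H_{a-1}\big]\le(q+2)\,t_{a-1}(\Lambda)^2 .\tag{B2}$$

### B.2 Squaring the tail

Expand $\overline{\rm tr}\,e^{\theta H_a}$ for $\theta>0$, and average over the signs. Only words in which every term occurs an even number of times survive, and each has normalized trace of modulus at most one. Comparison with a sum of $q^2$ scalar signs gives $\mathbb E\,\overline{\rm tr}\,e^{\theta H_a}\le e^{\theta^2q^2/2}$. Hence $\mathbb E\,t_a(\lambda)\le e^{-\lambda^2/2q^2}$.

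Set
$$R=\lceil\log_2(2q^2)\rceil,\qquad\Gamma=\frac{4Rq^2(q+2)}{\delta},\qquad\Lambda_r=q\sqrt{2\ln(8q\Gamma/\delta)}+4qr,$$
and let $p_r=\max_{a\le q}t_a(\Lambda_r)$. Markov's inequality and union bounds show that each of the following events fails with probability at most $\delta/4$:

1. $p_0\le1/(2\Gamma)$.
2. For all $a\le q$ and $0\le r<R$, the operator $Y$ at level $\Lambda_r$ satisfies $\overline{\rm tr}\,Y^2\le(\Gamma/q)\,t_{a-1}(\Lambda_r)^2$.

On these events, iterating (B1) from $H_0=0$ gives $t_a(\Lambda_r+2q+2a)\le\Gamma p_r^2$ for every $a\le q$. So $p_{r+1}\le\Gamma p_r^2$, and
$$p_R\le2^{-2^R}<2^{-q^2}.$$

A nonzero spectral projector $\Pi$ of $H_q$ is a polynomial in $q^2$ Pauli strings, and so a combination of at most $2^{q^2}$ strings. Cauchy–Schwarz gives $1=\|\Pi\|\le2^{q^2/2}(\overline{\rm tr}\,\Pi)^{1/2}$, that is, $\overline{\rm tr}\,\Pi\ge2^{-q^2}$. Hence $H_q$ has no eigenvalue above $\Lambda_R=O(q\log(2q/\delta))$. Since $-H_q$ has the same law as $H_q$, the lemma follows. ∎

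## Appendix C: Lower bounds on the sample complexity

### C.1 A template for hard distributions

Choose a power of two $D$, an odd number $q$, a number of bases $J\le q$ and an amplitude $b>0$, with $D^2Jq\le\xi$. Put $n'=n-\log_2D$, and choose $m$ with $C\log2\xi\le m\le n'$. In the classical constructions, $J=1$ and $U_1=\mathbb I$. In the quantum one, $U_1,\dots,U_J$ are independent uniform $n'$-qubit Clifford unitaries.

A *type* is a pair $t=(u,a)\in\{0,1\}^{\log_2D}\times[J]$. For each type and each $i\in[q]$, draw a uniform sign $\varepsilon_{t,i}$ and a uniform vector $v_{t,i}$ from a fixed $m$-dimensional subspace of $\mathbb F_2^{n'}$, all independently. Define
$$O=b\sum_{t=(u,a)}\sum_{i=1}^q\varepsilon_{t,i}\,|u\rangle\langle u|\otimes U_aZ^{v_{t,i}}U_a^\dagger,\qquad V(t,x)=\frac1{\sqrt q}\sum_{i=1}^q\varepsilon_{t,i}(-1)^{v_{t,i}\cdot x}.$$
The operator $O$ has at most $D^2Jq\le\xi$ Pauli terms. The input is the stabilizer state $|u\rangle\otimes U_a|x\rangle$ with $(t,x)$ uniform, and its label is $\operatorname{sign}V(t,x)$. Pauli strings permute the states of each stabilizer basis, so this distribution is Pauli-invariant. Put $\eta=1/4000$.

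**Lemma C.1 (Lower bound template).** *Suppose that $\|O\|\le1$ with probability at least $9/10$, conditionally on any vectors $v_{t,i}$ that are nonzero and distinct within each type. Suppose also that either $\eta b\sqrt q\ge\gamma$ or $q=b=1$. Then a learner that meets the guarantee of Sec. II C on these distributions needs $\Omega(DJqm)$ samples.*

*Proof.* Call the instance *good* if the following hold.

1. Within each type, no nonempty set of at most four of the $v_{t,i}$ sums to zero. Moreover, no string $U_{a'}Z^{v_{(u,a'),i}}U_{a'}^\dagger$ is diagonal in the basis $U_a$ for any $a\ne a'$.
2. $\Pr_{t,x}[|V|\le\eta]\le1/200$.
3. $\|O\|\le1$.

By a union bound, the first condition fails with probability at most $2\xi^42^{-m}\le1/10$.

For the second, fix $(t,x)$. Then $\sqrt q\,V$ is a sum of $q$ independent signs. It is odd, and takes each value with probability at most $q^{-1/2}$. So $\Pr[|V|\le\eta]\le2\eta$, and by Markov's inequality the second condition fails with probability at most $1/10$. In total, the instance is good with probability at least $7/10$.

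On a good instance, $O$ is a valid model by Lemma 1. Its expectation value on the input $(t,x)$ is $b\sqrt q\,V(t,x)$, so its margin loss is at most $1/200$. With probability at least $2/3$, the learner therefore returns a classifier $h(t,x)\in\{\pm1\}$ with error at most $1/100$.

The first condition also gives $\|V\|_2=1$ and $\|V\|_4^4\le3$. Hölder's inequality then gives $\|V\|_1\ge1/\sqrt3$. Consequently
$$\frac1{DJ\sqrt q}\sum_{t,i}\varepsilon_{t,i}\,\hat h_t(v_{t,i})=\mathbb E_{t,x}[hV]\ge\frac1{\sqrt3}-2\sqrt{\frac1{100}}>\frac13,$$
where $\hat h_t$ is the Fourier transform of $h(t,\cdot)$.

Call $(t,i)$ a *hit* if $|\hat h_t(v_{t,i})|>1/(6\sqrt q)$. The other pairs contribute at most $1/6$ to the left-hand side. Since the $v_{t,i}$ are distinct within each type, Cauchy–Schwarz and Parseval show that $k$ hits contribute at most $\sqrt{k/(DJq)}$. So there are at least $DJq/36$ hits.

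We finish with the counting argument of Ref. [18]. Condition on the $U_a$, the training pairs $(t,x)$ and the learner's randomness. These are independent of the $v_{t,i}$, and they leave at most $2^N$ possible outputs $h$. For a fixed $h$, Parseval shows that the pairs are hits independently, each with probability at most $36q2^{-m}$. Therefore
$$\frac7{10}\cdot\frac23\le2^N\,2^{DJq}\,(36q2^{-m})^{DJq/36}\le2^{N-DJqm/72}.\qquad∎$$

### C.2 Three constructions

**(a) Addressed classical blocks.** Take $J=1$, $b=1/q$ and $m=n'\ge n/2$. Then $\|O\|\le1$ always. Let $q$ be the largest odd number not exceeding $\min\{\xi,(\eta/\gamma)^2\}$, or $q=1$ if there is none. Let $D$ be the largest power of two with $D^2q\le\xi$. Since $Dq\ge\sqrt{\xi q}/2$,
$$N_{\rm c}^{\rm inv}=\Omega\big(n\min\{\xi,\sqrt\xi/\gamma\}\big).$$

**(b) Addressed quantum blocks.** Take $J=q$ and $m=n'$. The operator $O$ is block diagonal in $u$. Apply Lemma 6 to each block with $\delta=1/(10D)$. This shows that the norm hypothesis holds for $b=1/(C_1q\log2\xi)$, with an absolute constant $C_1$.

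Let $q$ be the largest odd number not exceeding
$$\min\big\{\sqrt\xi,\ (\eta/(C_1\gamma\log2\xi))^2\big\},$$
and let $D$ be the largest power of two with $D^2q^2\le\xi$. Then $\eta b\sqrt q\ge\gamma$ and $Dq^2\ge q\sqrt\xi/2$. Hence
$$N_{\rm q}^{\rm inv}=\Omega\left(n\min\left\{\xi,\frac{\sqrt\xi}{\gamma^2\log^22\xi}\right\}\right).$$
If no such $q$ exists, this bound already follows from (a).

**(c) One long classical block.** Take $D=J=1$, and let $q$ be the largest odd number not exceeding $\xi$. Put $m=\min\{n,\lfloor(\eta/2\gamma)^2\rfloor\}$ and $b=1/(2\sqrt{qm})$. The diagonal entries of $O$ depend on only $m$ parities of $x$. By Hoeffding's inequality, $\|O\|>1$ has probability at most $2^{m+1}e^{-2m}$. If $m\ge C\log2\xi$, we obtain
$$N_{\rm c}^{\rm inv}=\Omega\big(\xi\min\{n,\gamma^{-2}\}\big).$$

Otherwise $\gamma^{-2}=O(\log2\xi)$, and it suffices to prove $N_{\rm c}^{\rm inv}=\Omega(\xi)$. Label uniform bit strings by a random Boolean function of the first $\lfloor\log_2\xi\rfloor$ bits. This function is a valid model with zero margin loss. By Hoeffding's inequality, a fixed classifier has error at most $1/200$ with probability $e^{-\Omega(\xi)}$. The same counting argument then gives the claim, and bounded $\xi$ is covered by (a).

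Combining (a) with (c), and (b) with (c), proves the lower bounds of Theorem 3. ∎

## Appendix D: Generalization bounds

### D.1 Fourier mass on sets without short relations

Call a set of characters *$k$-wise independent* if no nonempty subset of at most $k$ of them sums to zero. For $s\ge2$, put $d=\lceil\log_2s\rceil$ and $\ell=8d$.

**Lemma D.1.** *Let $F:\mathbb F_2^{2n}\to[-1,1]$ have at most $s$ nonzero Fourier coefficients. Let $T$ be $4r$-wise independent, with $r\ge1$ an integer. Then the $r$ largest values of $|\hat F|$ on $T$ have sum at most $\ell$, and the remaining ones have sum of squares at most $\ell^2/r$.*

*Proof.* We first show that
$$\sum_{P\in T}\theta_P\hat F(P)\le\ell\qquad\text{whenever }\|\theta\|_\infty\le1\text{ and }\|\theta\|_2^2\le r.\tag{D1}$$
For $r<2d$ this follows from Parseval, so assume $r\ge2d$.

For $|z|\le1/2$, write $z\theta_P=\sin2\varphi_P$ with $|\varphi_P|\le\pi/4$. On the cube $\{\pm1\}^T$, define
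$$g(y)=\prod_P(\cos\varphi_P+y_P\sin\varphi_P),\qquad\text{so that}\qquad g(y)^2=\prod_P(1+z\theta_Py_P).$$
Let $g_r$ be the part of $g$ of degree at most $r$. Then $\|g-g_r\|_2^2$ is the probability that a sum of independent Bernoulli variables, with means $\sin^2\varphi_P$, exceeds $r$. These means sum to at most $z^2r/2\le r/8$, so the probability is at most $4^{-r}e^{3r/8}\le2^{-r}$. It follows that each Fourier coefficient of $g_r^2$ is within $2^{1-r/2}\le2/s$ of the corresponding coefficient of $g^2$.

Now substitute the character $P$ for the variable $y_P$. Distinct subsets $A\subseteq T$ of size at most $2r$ have distinct sums $\Sigma A$. So $g_r^2$ becomes a nonnegative function of mean at most one, and $|\mathbb E[Fg_r^2]|\le1$. Since $\|\hat F\|_1\le s$, the polynomial
$$p(z)=\sum_{|A|\le2r}z^{|A|}\,\hat F(\Sigma A)\prod_{P\in A}\theta_P$$
satisfies $|p|\le3$ on $[-1/2,1/2]$.

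The coefficients of $p$ have absolute sum at most $s$. Truncating $p$ at degree $d$ therefore changes it by at most one on this interval. Bernstein's inequality for the truncation gives $|p'(0)|\le8d$, which is (D1).

Taking $\theta$ to be the signs of the $r$ largest coefficients gives the first claim. It also shows that the vector $f$ of the remaining coefficients has $\|f\|_\infty\le\ell/r$. If $\|f\|_2>\ell/\sqrt r$, then $\theta=\sqrt r\,f/\|f\|_2$ is admissible and contradicts (D1). ∎

### D.2 Proof of Lemma 7

Identify Pauli strings with $\mathbb F_2^{2n}$, and with its characters through the commutation form. The function $F_\rho(Q)=\operatorname{tr}(QOQ\rho)$ is bounded by one, and $\hat F_\rho(P)=c_P\operatorname{tr}(P\rho)$.

Let $S$ be the set in the lemma, and let $T\subseteq S$ be $4r$-wise independent. Then
$$|T|=\mathbb E_\nu\sum_{P\in T}\frac{\hat F_\rho(P)^2}{c_P^2\mu_P}\le\frac\ell\tau+\frac{\ell^2}{r\omega^2}.\tag{D2}$$
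To see this, fix $\rho$ and apply Lemma D.1. For the $r$ largest coefficients, bound the summand by $|\hat F_\rho(P)|/\tau$. For the others, bound it by $\hat F_\rho(P)^2/\omega^2$. If $r\ge s$, the last term of (D2) is absent.

Put $T_0=S$, and let $T_j$ be a maximal $(4\cdot2^j)$-wise independent subset of $T_{j-1}$. Stop at the first $j^*\ge1$ with $2^{j^*}\ge\min\{n,s\}$, so that $j^*\le d$. By maximality, every element of $T_{j-1}$ is a sum of at most $4\cdot2^j$ elements of $T_j$.

Encode $S$ by recording the sizes of these sets, listing $T_{j^*}$, and then listing these representations level by level. By (D2), the costs in bits are:

- at most $2n\ell/\tau+2\ell^2/\omega^2$ for $T_{j^*}$;
- $O\big((n\ell/\tau+\ell^2/\omega^2)\log s\big)$ for $T_{j-1}$ given $T_j$, when $j\ge2$;
- $O(s\log s)$ for $T_0$ given $T_1$.

Let $\mathcal S$ consist of all sets of size at most $s$ that have an encoding of this total length. ∎

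### D.3 A finite net

Put $s=\xi+1$. Let $\mathcal G$ consist of the operators that are supported on a set in $\mathcal S$ and have coefficients in $[-1,1]\cap\frac{\gamma}{100s}\mathbb Z$. Then
$$\log|\mathcal G|=\tilde O(s+n/\tau+\omega^{-2}).$$

Given a model and a distribution $\nu$, round the heavy part of $O_w$ to some $G\in\mathcal G$, and write $O_w-G=\sum e_PP$. From $\|c\|_2\le1$ we get $\sum|c_P|\le\sqrt s$ and $\sum|c_P|^{1/2}\le s^{3/4}$. Hence
$$\sum_Pe_P^2\mu_P\le\tau\sqrt s+s\omega^2+\Big(\frac\gamma{100}\Big)^2,\qquad\sum_P|e_P|\sqrt{\mu_P}\le\sqrt\tau\,s^{3/4}+s\omega+\frac\gamma{100}=:B .\tag{D3}$$

We use two variants of this construction.

*Classical data.* Replace $O_w$ by its diagonal part. This changes no output and increases neither the norm nor the sparsity. Apply Lemma 7 to the point mass at $|0\dots0\rangle$, with $\tau=\omega$. Every discarded coefficient is then at most $\omega$ in modulus. So (D3) holds for every $\nu$ *without the terms containing $\tau$*.

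*Parameter counting.* Allow all supports of size at most $s$. Then $\log|\mathcal G|=\tilde O(ns)$, and only the rounding terms remain in (D3).

### D.4 Upper bounds of Theorem 3

Let $\nu$ be the Pauli-invariant input distribution. For $P\ne P'$, some Pauli string commutes with exactly one of them. Invariance then gives $\mathbb E_\nu[\operatorname{tr}(P\rho)\operatorname{tr}(P'\rho)]=0$. So the first sum in (D3) is the mean squared difference between the outputs of $O_w$ and $G$.

Take $\omega=\gamma/(100\sqrt s)$. For quantum data take $\tau=\gamma^2/(10^4\sqrt s)$, and for classical data take $\tau=\omega$. Markov's inequality gives
$$L_0(G)\le L_\gamma(w)+3\cdot10^{-4},$$
and the same holds for the parameter-counting net.

The net does not depend on $\nu$. By Hoeffding's inequality and a union bound, empirical risk minimization over $\mathcal G$ succeeds with $O(\log|\mathcal G|)$ samples. Substituting $\tau$ and $\omega$, and taking the smaller net, gives the stated rates. ∎

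### D.5 Proof of Theorem 2

Let $\psi:\mathbb R\to[0,1]$ be the $1/\gamma$-Lipschitz ramp that equals $1$ on $(-\infty,0]$ and $0$ on $[\gamma,\infty)$. Let $\hat{\mathcal R}$ be the empirical Rademacher complexity of the functions $\psi(y\operatorname{tr}(O_w\rho))$. The standard bound [19, Theorem 3.3] gives, with probability at least $1-\delta$ and for all $w$ in the class,
$$L_0(w)\le\hat L_\gamma(w)+2\hat{\mathcal R}+3\sqrt{\ln(2/\delta)/(2N)} .\tag{D4}$$

Fix the sample, and let $\nu$ be its empirical distribution. On the sample, every $O_w$ agrees with some $G+\sum e_PP$, where $G\in\mathcal G$ and $\sum|e_P|\sqrt{\mu_P}\le B$.

First fix $G$. For $\mu_P>0$, the vector $(\operatorname{tr}(P\rho_j)/\sqrt{\mu_P})_{j\le N}$ has norm $\sqrt N$. The contraction principle and Massart's lemma [19] therefore bound the Rademacher complexity of this subclass by
$$\frac B\gamma\sqrt{\frac{2\ln(2\cdot4^n)}{N}} .\tag{D5}$$

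The supremum over one subclass changes by at most $2/N$ when a Rademacher sign is flipped. It is thus subgaussian with variance proxy $1/N$, and maximizing over $G$ adds at most $\sqrt{2\ln|\mathcal G|/N}$. This proves the theorem with $M=\log|\mathcal G|+nB^2/\gamma^2$.

It remains to choose the net.

- Parameter counting gives $M=\tilde O(n\xi)$.
- The choice $\tau=\gamma s^{-3/4}$ and $\omega^2=\gamma/(s\sqrt n)$ gives $M=\tilde O((\sqrt n\,\xi+n\xi^{3/4})/\gamma)$.
- For classical data, the choice $\omega=\max\{(\gamma/s)^{2/3},(\gamma/(s\sqrt n))^{1/2}\}$ gives $M=\tilde O(\sqrt n\,\xi/\gamma+n(\xi/\gamma)^{2/3})$. ∎

## Appendix E: The optimal norm-based bound

Part (i) of Theorem 5 follows from Lemma 1, (D4) and (D5), with $G=0$ and $B=1+\sqrt\kappa$. We prove part (ii).

Put $\theta=2\gamma/\sqrt\kappa\le1/3$. Then $N\le n/(21\theta^2)$, so
$$\Delta:=2^{-n}e^{7\theta^2N}\le2^{-n/2}.$$
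Let $(x_j,y_j)$ be the examples. For $A\subseteq[N]$, write $x_A=\sum_{j\in A}x_j$ and $y_A=\prod_{j\in A}y_j$. For $A\ne A'$, we have $\mathbb E[y_Ay_{A'}]=0$ and $\Pr[x_A=x_{A'}]=2^{-n}$.

Let $h(x)=\pm(-1)^{v\cdot x}$ be a uniformly random signed parity, and give it the positive weight $\pi(h)=\prod_j(1+\theta y_jh(x_j))$. Expanding the product gives
$$\mathcal Z:=\mathbb E_h\pi(h)=\sum_{|A|\text{ even},\ x_A=0}\theta^{|A|}y_A,\qquad F(x):=\mathbb E_h[\pi(h)h(x)]=\sum_{|A|\text{ odd},\ x_A=x}\theta^{|A|}y_A .$$

### E.1 Interpolation

Both $\mathcal Z-1$ and $F(x_j)-\theta y_j$ have second moment at most $2^{-n}(1+\theta^2)^N\le\Delta$. Except with probability $O(N\Delta/\theta^2)$, we therefore have $|\mathcal Z-1|\le0.1$ and $y_jF(x_j)\ge0.9\,\theta$ for all $j$.

### E.2 Boundedness

In this subsection, sums at a point $x$ run over odd sets $A,A'$ with $x_A=x_{A'}=x$. Define
$$K(x)=\sum_A\theta^{2|A|},\qquad E(x)=\sum_{A\ne A'}\theta^{|A|+|A'|}y_Ay_{A'},\qquad E'(x)=\sum_{A\ne A'}\theta^{2|A|+2|A'|}.$$
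Then $F^2=K+E$. Since every odd set is nonempty, also $K^2\le\theta^2K+E'$.

In $\mathbb E\sum_xE(x)^2$, only quadruples of sets that cover every index an even number of times survive. The four sums $x_A$ of such a quadruple coincide with probability at most $2^{-n}$, since its first two sets differ. Hence
$$\mathbb E\sum_xE(x)^2\le2^{-n}(1+6\theta^2+\theta^4)^N\le\Delta,\qquad\mathbb E\sum_xE'(x)\le2^{-n}(1+\theta^2)^{2N}\le\Delta .$$
Except with probability $2\Delta/\theta^4$, we thus have $|E|\le\theta^2$ and $E'\le\theta^4$ everywhere. Then $K\le2\theta^2$, and $|F|\le2\theta$ on all of $\mathbb F_2^n$.

### E.3 Sparsification

Draw $k=\lceil32n/\theta^2\rceil$ signed parities independently, with probabilities proportional to $\pi$. Let $\bar h$ be their average. By Hoeffding's inequality, $|\bar h-F/\mathcal Z|\le\theta/4$ everywhere, except with probability $2(2/e)^n$.

Two draws have the same vector $v$ with probability at most $2^{-n}\mathbb E_h[\pi^2]/\mathcal Z^2$. The mean of $\mathbb E_h[\pi^2]$ over the examples is $(1+\theta^2)^N$. On the event $\mathcal Z\ge0.9$, all $k$ vectors are therefore distinct, except with probability $O(k^2\Delta)$.

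The total failure probability is $O(n^2\theta^{-4}2^{-n/2})+2(2/e)^n$. This is at most $1/10$ for $n\ge C\log(\kappa/\gamma^2)$.

Outside the failure events, $y_j\bar h(x_j)>\theta/2$ for all $j$, and $|\bar h|\le3\theta$ everywhere. The diagonal observable $O=(2\gamma/\theta)\bar h$ therefore has norm at most $6\gamma\le1$, and margin greater than $\gamma$ on every example. It has $k$ coefficients, each of modulus $2\gamma/(\theta k)$. By Lemma 1, it is a one-layer model with $\kappa(w)=4\gamma^2/\theta^2=\kappa$. Since the labels are independent of the inputs, $L_0(w)\ge1/2$. ∎
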